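# Algorithms and Lower Bounds for Counting the Direct Causes That a Maximal Ancestral Graph Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge of a Maximal Ancestral Graph (MAG) denotes causation that may or may not be direct. Borboudakis, Triantafillou and Tsamardinos (2012) showed how to find the edges that are direct in every causal structure compatible with the MAG. These can be a vanishing fraction of what the MAG requires: a MAG on $n$ vertices may have $n-1$ such edges although every compatible structure has at least $(n-1)^2/4$ direct causal relations. We study how much of this gap an efficient algorithm can close, for MAGs without selection variables. Let $s$ be the size of the largest district and $h$ the length of the longest directed path. We give an $O(n^3)$ algorithm that approximates the minimum number of direct causal relations within a factor $2s(1+\min\{h,\log_2 n\})$, and we prove nearly matching lower bounds. Unless P = NP, a factor $\Omega(sh)$ is unavoidable in polynomial time for every fixed $s$ and every sufficiently large fixed $h$, and a factor $n^{1-\varepsilon}$ is unavoidable on unrestricted MAGs. Under the Exponential Time Hypothesis, a factor $\Omega(s\log n/\log\log n)$ is unavoidable throughout the range $1\le s\le n^{1-\varepsilon}$.

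## 1 Introduction

In a Causal Bayesian Network each edge stands for a direct causal relation, so the number of such relations can be read off the graph. When latent confounders are admitted, the usual representation is a Maximal Ancestral Graph (MAG) (Richardson and Spirtes, 2002). There an edge $X\to Y$ says that $X$ causes $Y$, possibly only through other observed variables. Many causal structures, called *extensions*, give the same MAG, and they can differ greatly in their number of direct causal relations.

Building on the visible edges of (Zhang, 2008), the algorithms in (Borboudakis et al., 2012) label an edge **pure-causal** if it is confounded in no extension, and **direct-causal** if it is direct in every extension. The labels are complete for each edge taken alone. Criteria for individual pairs of variables have since been given for equivalence classes, allowing cycles (Mooij and Claassen, 2020) or selection bias (Chen and Mooij, 2026). The compatible structures can also be enumerated (Subramani, 2016) or queried with a satisfiability solver (Triantafillou and Tsamardinos, 2015), with no polynomial bound on the running time.

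The labels can say very little about how much direct causation a MAG implies. Consider the MAG with the edges
$$X_i\to W,\qquad W\to Y_j,\qquad X_i\to Y_j\qquad(1\le i,j\le a).\tag{1}$$
Only the $2a$ edges at $W$ are direct-causal, since a confounder of $W$ and $Y_j$ can account for every edge $X_i\to Y_j$. However, $W$ can be confounded with only one $Y_j$ at a time. We will see that every extension has at least $a^2$ direct causal relations.

In this paper we ask how well the smallest number of direct causal relations can be estimated efficiently. The answer is governed by the size $s$ of the largest district, that is, of the largest set connected by bi-directed edges. We give an algorithm with approximation factor $O(s\log n)$. Our main result is a construction showing that, under the Exponential Time Hypothesis and for $s\le n^{1-\varepsilon}$, no polynomial-time algorithm improves on this by more than a factor $O(\log\log n)$. For fixed $s$ and sufficiently large fixed depth, the algorithm is optimal up to an absolute constant unless P = NP. The lower bounds also apply to finding the sparsest mixed graph that is Markov equivalent to a given MAG. We know of no earlier published bounds on the approximability of either problem.

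## 2 Background

We do not consider selection variables. An *acyclic directed mixed graph* (ADMG) has directed edges ($\to$) and bi-directed edges ($\leftrightarrow$), and no directed cycle. Two vertices may be joined by one edge of each kind. We write $W\ast\!\!\to X$ for an edge of either kind that is *into* $X$. The end-points of a bi-directed edge are *spouses*. We write $\mathrm{pa}$ for parents and $\mathrm{An}$ for ancestors, and every vertex is its own ancestor. Logarithms are to base 2.

**Definition 1** (Inducing Path). A path is *inducing* if each inner vertex is a collider on the path (both of its edges are into it) and an ancestor of an end-point.

**Definition 2** (Directed Maximal Ancestral Graph). An ADMG is a *DMAG* if no vertex is an ancestor of one of its spouses and no inducing path joins two non-adjacent vertices.

In a DAG with latent variables, $X$ is a direct cause of $Y$, relative to the observed variables, if some directed path from $X$ to $Y$ has only latent inner vertices. The *latent projection* (Verma and Pearl, 1990) is the ADMG that records these relations by directed edges and latent common causes by bi-directed edges. It preserves ancestral relations and the entailed independencies, and every ADMG arises in this way. We therefore describe extensions by their projections.

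**Definition 3** (Extension). An ADMG $G$ is an *extension* of a DMAG $M$ on the same vertices if (a) $G$ and $M$ have the same ancestral relations, and (b) two vertices are adjacent in $M$ exactly when an inducing path joins them in $G$.

Every ADMG is an extension of exactly one DMAG and is *Markov equivalent* to it, meaning that the two entail the same independencies. Markov equivalent DMAGs have the same adjacencies and the same unshielded colliders, that is, triples $U\ast\!\!\to V\leftarrow\!\!\ast\, W$ with $U$ and $W$ non-adjacent (Ali et al., 2009).

Every directed edge of an extension is an edge of $M$. Call $X\to Y$ *essential* if it is the only directed path from $X$ to $Y$ in $M$. The essential edges generate the ancestral relations of $M$ and belong to every extension.

**Definition 4** (Visibility). An edge $X\to Y$ of a DMAG is *visible* if there is a path $W\ast\!\!\to V_1\leftrightarrow\dots\leftrightarrow V_j=X$, with $j\ge1$, such that every $V_i$ is a parent of $Y$ and $W$ is not adjacent to $Y$. We write $\mathrm{Inv}(Y)$ for the set of parents $X$ for which $X\to Y$ is invisible.

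The visible edges are exactly the pure-causal ones (Zhang, 2008). They can all be found in $O(n^3)$ time (Borboudakis et al., 2012, Algorithm 1).

A *district* of $M$ is a connected component of its bi-directed part. For a district $\mathbf C$ we put $\mathrm{fa}(\mathbf C)=\mathbf C\cup\mathrm{pa}(\mathbf C)$. The *depth* of $M$ is the number of edges on its longest directed path. Parents, children, spouses and districts refer to $M$ unless another graph is named.

## 3 Problem Definition

**Problem 1.** Given a DMAG $M$, compute the minimum number $d(M)$ of directed edges in an extension of $M$.

An algorithm *approximates a minimum within a factor* $\rho$ if it returns a number between the minimum and $\rho$ times the minimum. For Problem 1, the returned number divided by $\rho$ is a guarantee: the system has at least that many direct causal relations, whatever its latent variables are.

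A factor $n/2$ is trivial. A connected component of the directed part of $M$ with $c$ vertices has at least $c-1$ essential edges and at most $c(c-1)/2$ directed edges. Graph (1) shows that counting the direct-causal edges improves this by at most a constant factor, even without bi-directed edges.

Conditional independencies determine $M$ only up to Markov equivalence, so we also consider the following variant.

**Problem 2.** Given a DMAG $M$, compute the minimum number of directed edges in an ADMG that is Markov equivalent to $M$.

Our algorithm is for Problem 1. Our lower bounds hold for both problems, and they continue to hold if bi-directed edges are counted as well.

## 4 Describing the Confounding in an Extension

An edge of $M$ can be missing from an extension only if confounding accounts for it. This section collects the facts about such confounding that we need. The arguments shorten and concatenate inducing paths in the manner of (Zhang, 2008).

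Call a set $\mathbf D\subseteq\mathrm{pa}(Y)$ *shielded for* $Y$ if every parent of a vertex of $\mathbf D$ is a parent of $Y$, and every spouse of a vertex of $\mathbf D$ is in $\mathbf D$ or is a spouse of $Y$.

**Lemma 1.** *$\mathrm{Inv}(Y)$ is the largest set shielded for $Y$. Moreover, if $U\in\mathrm{Inv}(Y)$, then $\mathrm{Inv}(U)\subseteq\mathrm{Inv}(Y)$.*

*Proof.* Let $\mathbf D$ be shielded, and consider a path $W\ast\!\!\to V_1\leftrightarrow\dots\leftrightarrow V_j$ with $V_j\in\mathbf D$ and all $V_i\in\mathrm{pa}(Y)$. No $V_i$ is a spouse of $Y$, so going backwards every $V_i$ is in $\mathbf D$. Then $W$ is adjacent to $Y$. Hence $\mathbf D\subseteq\mathrm{Inv}(Y)$.

Next let $U\in\mathrm{Inv}(Y)$ and $W\ast\!\!\to U$. Then $W$ is adjacent to $Y$. If $W\to U$, ancestry forces $W\to Y$. If $W\leftrightarrow U$, then $Y\to W$ is impossible, so $W\leftrightarrow Y$ or $W\to Y$. In the last case $W\to Y$ is invisible, because a path making it visible could be extended to $U$, or cut at $U$, to make $U\to Y$ visible. Thus $\mathrm{Inv}(Y)$ is shielded.

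Finally, a parent of a vertex of $\mathrm{Inv}(U)$ is a parent of $U$, and hence of $Y$. A spouse of such a vertex is in $\mathrm{Inv}(U)$ or is a spouse of $U$. So $\mathrm{Inv}(U)\cup\mathrm{Inv}(Y)$ is shielded for $Y$. □

**Definition 5** (Closed Set). Let $B$ be a set of directed edges of $M$. Two vertices are *tied*, written $U\sim V$, if they are spouses or are joined by an edge of $B$. The set $B$ is *closed* if, for every $U\to Y$ in $B$,

- $\mathrm{pa}(U)\subseteq\mathrm{pa}(Y)$, and
- every $W\ne Y$ that is tied to $U$ is tied to $Y$.

We write $M_B$ for $M$ with an edge $U\leftrightarrow Y$ added for each $U\to Y$ in $B$.

**Lemma 2.** *If $B$ is closed, then its edges are invisible, and $M_B$ has no inducing path between vertices that are non-adjacent in $M$.*

*Proof.* If $U\to Y$ is in $B$, a spouse of $U$ is tied to $Y$ and cannot be a child of $Y$. Hence $\{U: U\to Y\in B\}$ is shielded for $Y$, and Lemma 1 gives the first claim.

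For the second, take a shortest offending path. Suppose that it uses an added edge $U\leftrightarrow Y$, with $U\to Y$ in $B$, and that $U$ is an inner vertex. Let $W\ast\!\!\to U$ be the other edge at $U$. By closure, $M_B$ has an edge $W\ast\!\!\to Y$ of the same kind. Using it gives a shorter inducing path, a contradiction.

So $U$ is an end-point for every such edge. Replacing each of them by $U\to Y$ gives an inducing path in $M$, contrary to Definition 2. □

The ties in the next lemma are the bi-directed edges of the inducing path graph of (Spirtes et al., 2000).

**Lemma 3.** *For every extension $G$ of $M$ there is a closed set $B(G)$ with the following property. If $X\to Y$ is in $M$ but not in $G$, then $B(G)$ contains an edge $U\to Y$ such that $U=X$ or $X\to U$ is in $G$.*

*Proof.* For distinct $U,V$, write $U\approx V$ if $G$ has a bi-directed path between them inside $\mathrm{An}(\{U,V\})$. Such a path is inducing, so $U$ and $V$ are adjacent in $M$. Let $B(G)$ consist of the edges $U\to V$ of $M$ with $U\approx V$.

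If an inducing path between $U$ and $V$ starts with a directed edge out of $U$, acyclicity makes $U$ an ancestor of $V$. This has two consequences.

1. If $U\leftrightarrow V$ is in $M$, every inducing path between them in $G$ is bi-directed. So $\approx$ is exactly the tie relation of $B(G)$.
2. If $X\to Y$ is in $M$, every inducing path between them in $G$ lies in $\mathrm{An}(Y)$. It is either bi-directed, or an edge $X\to U$ followed by a possibly empty bi-directed path from $U$ to $Y$.

The second consequence gives the stated property.

To check closure, let $U\to Y$ be in $B(G)$. If $W\approx U$ and $W\neq Y$, the union of the two bi-directed paths shows that $W\approx Y$.

Now let $W\to U$ be in $M$ with $W\not\approx U$. By the second consequence, $G$ has an edge $W\to W'$ and a bi-directed path from $W'$ to $Y$ inside $\mathrm{An}(Y)$. If this path contains $W$, then $W\approx Y$. Otherwise, adding $W\to W'$ gives an inducing path from $W$ to $Y$.

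Thus every parent of $U$ is adjacent to $Y$ in $M$. Being an ancestor of $Y$, it is a parent of $Y$. □

We can now verify the claim about graph (1). The $Y_j$ are pairwise non-adjacent, so by closure each vertex has at most one edge of $B(G)$ into them. By Lemma 3, $X_i\to Y_j$ can be missing only if $X_i\to Y_j$ or $W\to Y_j$ is in $B(G)$. Each $X_i$ therefore loses at most two edges, and at least $2a+a(a-2)=a^2$ directed edges remain.

The same competition occurs between districts in general. For a closed set $B$ and a district $\mathbf C$, let
$$T(\mathbf C)=\{Y\notin\mathbf C:\ U\to Y\text{ is in }B\text{ for some }U\in\mathbf C\}.$$
Fix a topological order of $M$. If $T(\mathbf C)$ is not empty, let $p(\mathbf C)$ be the district of its first vertex. We call $p(\mathbf C)$ the *successor* of $\mathbf C$, and $\mathbf C$ a *feeder* of $p(\mathbf C)$.

**Lemma 4.** *Let $B$ be closed.*

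*(a) Every $Y\in T(\mathbf C)$ satisfies $\mathrm{fa}(\mathbf C)\subseteq\mathrm{pa}(Y)$, and any two vertices of $T(\mathbf C)$ are tied.*

*(b) Whenever $p(\mathbf C)$ is defined, $\mathrm{fa}(\mathbf C)\subsetneq\mathrm{fa}(p(\mathbf C))$. Hence $p$ defines a forest on the districts.*

*(c) If $Y\in T(\mathbf C)$, then for some $i\ge0$ the district $\mathbf C'=p^i(\mathbf C)$ is a feeder of the district of $Y$, and $Y\in T(\mathbf C')$.*

*Proof.* (a) Let $U\to Y$ be in $B$, with $U\in\mathbf C$ and $Y\notin\mathbf C$. A spouse $U'$ of $U$ is tied to $Y$. It is neither a spouse nor a child of $Y$, so $U'\to Y$ is in $B$. By connectivity this holds for every $U'\in\mathbf C$. Both claims now follow from closure.

(b) The first vertex $Y_0$ of $T(\mathbf C)$ lies in $p(\mathbf C)$. We have $\mathrm{fa}(\mathbf C)\subseteq\mathrm{pa}(Y_0)$ and $Y_0\notin\mathrm{pa}(Y_0)$.

(c) If $Y\in p(\mathbf C)$, take $i=0$. Otherwise $Y_0$ and $Y$ are tied and lie in different districts. As $Y_0$ comes first, $Y_0\to Y$ is in $B$, so $Y\in T(p(\mathbf C))$. Repeat the argument with $p(\mathbf C)$. By (b) the process stops. □

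## 5 Finding Extensions with Few Direct Causes

Lemma 4 arranges the districts in a forest. Our algorithm uses only forests made of disjoint chains, which can be optimized by bipartite matching as in (Fulkerson, 1956). We bound the loss with the heavy-path argument of (Sleator and Tarjan, 1983).

**Definition 6** (Links and Demands). For districts $\mathbf C$ and $\mathbf K$, let
$$Q(\mathbf C,\mathbf K)=\{Y\in\mathbf K:\mathrm{fa}(\mathbf C)\subseteq\mathrm{pa}(Y)\}.$$
The pair $(\mathbf C,\mathbf K)$ is a *link* if this set is non-empty and any two of its vertices are joined by a bi-directed or an invisible edge. A *demand* is a pair $(X,\mathbf K)$ with $X\in\mathrm{fa}(\mathbf K)\setminus\mathbf K$. The link $(\mathbf C,\mathbf K)$ *covers* this demand if $X\in\mathrm{fa}(\mathbf C)$ and every child of $X$ in $\mathbf K$ lies in $Q(\mathbf C,\mathbf K)$.

A *matching* is a set of links in which each district occurs at most once in the first position and at most once in the second. Every link has $\mathrm{fa}(\mathbf C)\subsetneq\mathrm{fa}(\mathbf K)$, so a matching splits into disjoint chains.

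**Algorithm 1** Sparse Extension (DMAG $M$)

```
 1: Find the invisible edges, the essential edges and the links of M
 2: Weight each link by the number of demands it covers
 3: Find a matching of maximum weight
 4: G ← M
 5: for each chain K_1, ..., K_r of the matching and each j = 2, ..., r do
 6:     for each Y in Q(K_{j-1}, K_j) do
 7:         Add U ↔ Y to G for all U in K_1 ∪ ... ∪ K_{j-1} ∪ (K_j ∩ Inv(Y))
 8:         Delete from G each non-essential X → Y with X in fa(K_{j-1})
 9:     end for
10: end for
11: return G
```

**Theorem 1.** *Algorithm 1 returns an extension of $M$ in $O(n^3)$ time.*

*Proof.* The essential edges are kept, so the ancestral relations do not change.

**No adjacency is created.** Write $Q_j=Q(\mathbf K_{j-1},\mathbf K_j)$. The sets $\mathrm{fa}$ increase along a chain, so each pair $U,Y$ in line 7 has $U\to Y$ in $M$. Let $B$ be the set of these edges. Since $G$ is a subgraph of $M_B$, by Lemma 2 it suffices to show that $B$ is closed.

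Let $U\to Y$ be in $B$, with $Y\in Q_j$, $U\in\mathbf K_i$ and $i\le j$. Then $\mathrm{pa}(U)\subseteq\mathrm{pa}(Y)$, by the definition of $Q_j$ if $i<j$ and by Lemma 1 if $i=j$. Let $W\ne Y$ be tied to $U$. It lies in a district $\mathbf K_l$ of the same chain. There are four cases.

- If $l<j$, then $W\to Y$ is in $B$.
- If $l>j$, the tie is an edge $U\to W$ of $B$. So $W\in Q_l$, and $Y\to W$ is in $B$.
- If $l=j$ and $U\to W$ is in $B$, then $W,Y\in Q_j$. They are joined by a bi-directed edge or by an invisible edge, and the latter is in $B$.
- Otherwise $l=j$, and either $W\leftrightarrow U$ is in $M$ or $W\to U$ is in $B$. Both force $i=j$. So $U\in\mathrm{Inv}(Y)$, and $W$ is a spouse of $U$ or lies in $\mathrm{Inv}(U)$. By Lemma 1, $W$ is a spouse of $Y$ or lies in $\mathbf K_j\cap\mathrm{Inv}(Y)$.

In each case $W\sim Y$.

**No adjacency is lost.** The bi-directed edges of $M$ are kept. For each $X\to Y$ in $M$ we find an inducing path in $G$ from $X$ that is into $Y$, by induction on the position of $Y$ in a topological order.

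Only an edge deleted in line 8 needs an argument. If $X\in\mathbf K_{j-1}$, use $X\leftrightarrow Y$. Otherwise $X$ has a child $W\in\mathbf K_{j-1}$, and $W$ precedes $Y$. Take an inducing path from $X$ that is into $W$. It lies in $\mathrm{An}(W)$, so appending $W\leftrightarrow Y$ gives the required path.

**Running time.** The invisible and essential edges take $O(n^3)$ time. For a fixed $\mathbf C$, all sets $Q(\mathbf C,\mathbf K)$, link tests and weights take $O(n^2)$ time. Line 3 is a weighted bipartite matching problem, solvable in $O(n^3)$ time. The remaining lines take $O(n^2)$ time. □

**Theorem 2.** *Let $M$ have $n$ vertices, depth $h$ and districts of size at most $s$. The output of Algorithm 1 has at most*
$$2s\,(1+\min\{h,\log n\})\,d(M)$$
*directed edges.*

*Proof.* Put $d=d(M)$ and $\lambda=\min\{h,\log n\}$. Let $G^*$ be an extension with $d$ directed edges, and take the forest of Lemma 4 for $B(G^*)$. A vertex with a child in $M$ has one in $G^*$, so at most $d$ vertices have a child.

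Call a demand $(X,\mathbf K)$ *paid* if $G^*$ has a directed edge from $X$ into $\mathbf K$. At most $d$ demands are paid. We claim:

(∗) If $(X,\mathbf K)$ is an unpaid demand, then each child $Y\in\mathbf K$ of $X$ lies in $T(\mathbf C)$ for some feeder $\mathbf C$ of $\mathbf K$ with $X\in\mathrm{fa}(\mathbf C)$.

Indeed, Lemma 3 gives an edge $U\to Y$ in $B(G^*)$ with $U=X$ or with $X\to U$ in $G^*$. In both cases $U\notin\mathbf K$. The district $\mathbf D$ of $U$ has $X\in\mathrm{fa}(\mathbf D)$ and $Y\in T(\mathbf D)$. Now apply Lemma 4(b) and (c).

For each district with feeders, call one feeder with the largest subtree *heavy* and the others *light*.

**The light feeders are small in total.** Let $\mu(\mathbf K)$ count the vertices of $\mathrm{fa}(\mathbf K)$ that lie in $\mathrm{fa}(\mathbf C)$ for no feeder $\mathbf C$ of $\mathbf K$. By (∗), such a vertex outside $\mathbf K$ gives a paid demand. If $\mathbf K$ has a successor, every vertex inside $\mathbf K$ has a child. So the sum of $\mu$ over the districts with a successor is at most $2d$.

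By induction, $|\mathrm{fa}(\mathbf C)|$ is at most the sum of $\mu$ over the subtree of $\mathbf C$. A district lies in the subtrees of at most $\log n$ light feeders, because the subtree size at least doubles from a light feeder to its successor. It also lies in at most $h$ of them, because by Lemma 4(a) a sequence of $i$ successor steps gives a directed path with $i$ edges. Hence
$$\sum_{\mathbf C\text{ light}}|\mathrm{fa}(\mathbf C)|\le 2\lambda d.\tag{2}$$

**The heavy feeders give a good matching.** Let $(X,\mathbf K)$ be an unpaid demand such that $X\notin\mathrm{fa}(\mathbf C)$ for every light feeder $\mathbf C$ of $\mathbf K$. By (∗), $\mathbf K$ has a heavy feeder $\mathbf H$ with $X\in\mathrm{fa}(\mathbf H)$, and
$$\{\text{children of }X\text{ in }\mathbf K\}\subseteq T(\mathbf H)\cap\mathbf K\subseteq Q(\mathbf H,\mathbf K)\subseteq\{\text{children of }X\text{ in }\mathbf K\}.$$
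So these sets are equal, and their vertices are pairwise tied. By Lemma 2, $(\mathbf H,\mathbf K)$ is a link, and it covers $(X,\mathbf K)$.

The links obtained in this way form a matching. By (2), it leaves at most $(1+2\lambda)d$ demands uncovered. The weight of a matching is the number of demands it covers, so the matching of line 3 does at least as well.

**Counting the output.** Each directed edge of the output is essential, lies inside a district, or belongs to an uncovered demand. There are at most $d$, $(s-1)d$ and $s(1+2\lambda)d$ edges of these three kinds. Their sum is $2s(1+\lambda)d$. □

## 6 Bounding What Any Efficient Algorithm Can Achieve

We now show that the two factors in Theorem 2 are essentially necessary, and that they multiply. We start from the following consequence of the PCP theorem.

**Fact** (Petrank, 1994). *There is a constant $\eta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring makes at least a fraction $\eta$ of the edges monochromatic.*

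We call graphs of the second kind *far*, and we put $\delta=\eta/5$. We may assume that there are no isolated vertices.

The first step produces a set system that either splits into exact covers or has no nearly exact cover at all. Gaps of a similar kind are used for the domatic number in (Feige et al., 2002).

**Lemma 5.** *From a graph $\Gamma$ with $m$ edges one can construct, in polynomial time, a set $\Omega$ of size $5m$ and at most $9m$ subsets of it, called pieces, such that every element lies in exactly three pieces and the following hold.*

*(a) If $\Gamma$ is 3-colorable, the pieces split into three classes, each of which partitions $\Omega$.*

*(b) If $\Gamma$ is far, then for every list of pieces, with repetitions allowed, at least $\delta|\Omega|$ elements are not covered exactly once.*

*Proof.* For each edge $e=xy$, create the elements $(e,x)$, $(e,y)$ and $(e,c)$ for $c\in\mathbb Z_3$. For each vertex $x$, edge $e$ and $c\in\mathbb Z_3$, create the pieces
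$$P_{x,c}=\bigcup_{e'\ni x}\{(e',x),(e',c)\},\qquad P_{e,c}=\{(e,c)\}.$$
Every element lies in exactly three pieces.

(a) Extend a proper coloring $\chi$ by giving each edge the color missing from its ends. Put $P_{x,c}$ in class $c-\chi(x)$ and $P_{e,c}$ in class $c-\chi(e)$. The three pieces containing any element then lie in different classes.

(b) Give $x$ a color $c$ such that $P_{x,c}$ is listed, or any color if there is none. If all five elements of $e=xy$ are covered exactly once, then $x$ and $y$ each have a listed piece, and their colors differ. So each of the at least $\eta m=\delta|\Omega|$ monochromatic edges has an element that is not covered exactly once. □

The second step stacks $k$ copies of this system, so that a constant loss occurs at each of $k$ levels. The difficulty is that confounding can skip levels, and sets from far below might repair a bad cover. We prevent this by giving each level its own coordinate. Along that coordinate, every set from every lower level looks like a single piece.

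A *cell of level* $i$, for $0\le i\le k$, is a tuple
$$v=(c_1,\dots,c_i,P_{i+1},\dots,P_k),$$
where each $c_j\in\mathbb Z_3$ and each $P_j$ is a piece. Its *box* is
$$S_v=\Omega^i\times P_{i+1}\times\dots\times P_k\subseteq\Omega^k.$$
For $v$ of level $i$, write $u\prec v$ if $u$ has a lower level and agrees with $v$ in positions $i+1,\dots,k$. This relation is transitive and implies $S_u\subseteq S_v$. Every point of $\Omega^k$ lies in the boxes of exactly $3^k$ cells of each level. Let $r$ be the number of cells.

**Procedure 1** (The Graph $M(\Gamma,s,k)$).

1. For each cell $v$, create a bi-directed clique $\mathbf K_v$. It has one vertex if $v$ has level 0, and $s$ vertices otherwise.
2. For each cell $v$, create a *hub* $H_v$. For each $Y\in\mathbf K_v$, create a vertex $Z_Y$ and the edges $H_v\to Y\leftarrow Z_Y$. Let $\mathbf V_v$ consist of $\mathbf K_v$, $H_v$ and these $Z_Y$.
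3. For $u\prec v$, add a directed edge from every vertex of $\mathbf V_u$ to every vertex of $\mathbf K_v\cup\{H_v\}$.
4. For each point of $\Omega^k$, create $sr^2$ *inputs* located at that point. Each input located in $S_v$ is a parent of every vertex of $\mathbf K_v$.
5. Create *gates* $J_1,\dots,J_k$. The clique vertices of level below $i$ are parents of $J_i$, and all other clique vertices are its children.
6. Create vertices $A_1$ and $A_2$, both parents of all inputs and all gates.

The edges out of the inputs will dominate the count. The hubs keep the cost of the other edges linear in $s$. The gates, $A_1$, $A_2$ and the $Z_Y$ fix the orientations that matter throughout the Markov equivalence class.

Let $z=sr^2|\Omega|^k$ be the number of inputs, and put $t=2\cdot3^kz$.

**Theorem 3.** *Let $s\ge1$ and $k\ge4/\delta$. Then $M=M(\Gamma,s,k)$ is a DMAG with at most $s(9m)^{6k}$ vertices, districts of size at most $s$ and depth at most $2k+3$. It can be built in time polynomial in its size. Moreover:*

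*(a) If $\Gamma$ is 3-colorable, $M$ has an extension with at most $t$ edges of both kinds together.*

*(b) If $\Gamma$ is far, every ADMG that is Markov equivalent to $M$ has at least $(\delta/8)\,sk\,t$ directed edges.*

*Proof.* List $A_1,A_2$, then the inputs, then the levels in increasing order. Within level $i$, list the gate $J_i$ (if $i\ge1$), the hubs and the $Z_Y$ before the cliques. Every directed edge goes from an earlier district to a later one, so there is no directed cycle and no vertex is an ancestor of a spouse.

The inner vertices of an inducing path lie in one district, and its end-points lie in that district or in earlier ones. An inner vertex therefore cannot be an ancestor of an end-point. So every inducing path is a single edge, and $M$ is a DMAG.

A directed path has at most two vertices before level 0 and at most two in each level, which gives the depth bound. We have $k\le r\le(k+1)(9m)^k\le(9m)^{2k}$. The number of vertices is at most $2+k+3sr+z\le2z\le s(9m)^{6k}$.

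**Proof of (a).** Index the classes of Lemma 5(a) by $\mathbb Z_3$. For a cell $u$ of level $i<k$, let $f(u)$ be the cell obtained by replacing $P_{i+1}$ with the index of its class. Then $u\prec f(u)$. For each $v$ of positive level, the boxes of the cells in $f^{-1}(v)$ partition $S_v$.

Choose a vertex $R_u$ in each $\mathbf K_u$, and define $G$ as follows.

- Its directed edges are those of $M$, except the edges from inputs to cliques of positive level and the edges from $\mathbf V_u$ to $\mathbf K_v$ for $u\prec v$.
- Its only bi-directed edges are $H_v\leftrightarrow Y$ for $Y\in\mathbf K_v$, and $R_u\leftrightarrow Y$ for $Y\in\mathbf K_{f(u)}$.

We first check that every omitted edge of $M$ is accounted for. Let $Y\in\mathbf K_v$.

- If $U\in\mathbf V_u$ and $u\prec v$, then $U\to H_v\to Y$ is a directed path and $U\to H_v\leftrightarrow Y$ is an inducing path.
- If $Y'\in\mathbf K_v\setminus\{Y\}$, then $Y'\leftrightarrow H_v\leftrightarrow Y$ is an inducing path.
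- Suppose that $v$ has level $i\ge1$ and $X$ is an input located in $S_v$. There are cells $u_0,\dots,u_i=v$ with $f(u_j)=u_{j+1}$ and $X$ located in $S_{u_0}$. By the first item, $R_{u_0},\dots,R_{u_{i-1}}$ are ancestors of $Y$. Hence $X$ is an ancestor of $Y$, and $X\to R_{u_0}\leftrightarrow\dots\leftrightarrow R_{u_{i-1}}\leftrightarrow Y$ is an inducing path.

So $G$ has the ancestral relations of $M$ and loses no adjacency.

To see that it creates none, put $\mathbf K_u^+=\mathbf K_u\cup\{H_u\}$. Call $f^j(u)$ an *iterate* of $u$ for $j\ge0$, and a *proper iterate* for $j\ge1$. Let $B$ consist of the edges from $H_v$ to $\mathbf K_v$, and the edges from $\mathbf K_u^+$ to $\mathbf K_v$ whenever $v$ is a proper iterate of $u$. Then $G$ is a subgraph of $M_B$, so it suffices to show that $B$ is closed.

Let $U\to Y$ be in $B$, with $U\in\mathbf K_u^+$ and $Y\in\mathbf K_v$. Steps 2 to 5 give $\mathrm{pa}(U)\subseteq\mathrm{pa}(Y)$. Let $W\neq Y$ be tied to $U$. Then $W\in\mathbf K_w^+$, where one of $u,w$ is an iterate of the other. Since $v$ is an iterate of $u$, one of $v,w$ is an iterate of the other.

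If $v$ is an iterate of $w$, then $W\to Y$ is in $B$ or $W$ is a spouse of $Y$. Otherwise $w$ is a proper iterate of $v$, and hence of $u$. The tie is then an edge $U\to W$ of $B$, so $W\in\mathbf K_w$ and $Y\to W$ is in $B$. Thus $B$ is closed, and $G$ is an extension by Lemma 2.

The graph $G$ has $(3^k+2)z$ edges at the inputs. It has at most $3sr^2$ directed edges into hubs, at most $k(sr+2)\le3sr^2$ edges at gates, and at most $4sr$ other edges. Since $10sr^2\le2z$, the total is at most $(3^k+4)z\le t$.

**Proof of (b).** Let $G$ be Markov equivalent to $M$, and let $M'$ be the DMAG of which $G$ is an extension. Then $M'$ has the adjacencies and unshielded colliders of $M$. Let $Y\in\mathbf K_v$. We derive four facts about $M'$.

- Let $X$ be an input or gate with $X\to Y$ in $M$. The unshielded collider $A_1\to X\leftarrow A_2$ gives arrowheads at $X$ in $M'$. The triple $A_1,X,Y$ is an unshielded non-collider. So $X\to Y$ is in $M'$, and it is visible there.
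- The vertex $Z_Y$ is adjacent neither to $H_v$ nor to the other vertices of $\mathbf K_v$. So the edges joining all these vertices to $Y$ are into $Y$ in $M'$. In particular, $\mathbf K_v$ is a bi-directed clique of $M'$.
- If $Y\to J_i$ is in $M$, the unshielded non-collider $Z_Y,Y,J_i$ gives $Y\to J_i$ in $M'$.
- Through the gates, each clique vertex is therefore an ancestor in $M'$ of all clique vertices of higher level. So the edges between different cliques keep their orientation.

Thus $M$ and $M'$ induce the same subgraph on the clique vertices. This subgraph is a DMAG whose districts are the $\mathbf K_v$. Apply Lemma 3 to $G$ and $M'$. The restriction of $B(G)$ to the clique vertices is closed in the induced subgraph, so Lemma 4 gives a forest on the cells. By Lemma 4(a), each feeder $u$ of $v$ satisfies $u\prec v$.

Consider the pairs $(X,v)$ in which the input $X$ is located in $S_v$. Call such a pair *unfed* if $X$ is located in the box of no feeder of $v$, and *overfed* if it is located in the boxes of at least two feeders. Let $N_0$ and $N_2$ be the numbers of unfed and overfed pairs.

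*An unfed pair forces direct edges.* Suppose that $Y\in\mathbf K_v$ and $X\to Y$ is not in $G$. This edge is visible in $M'$, so it is not in $B(G)$. By Lemma 3, there are edges $X\to U$ in $G$ and $U\to Y$ in $B(G)$. The children of $X$ in $M'$ are clique vertices, so $U\in\mathbf K_u$ for a cell $u\ne v$ with $X$ located in $S_u$.

By Lemma 4(c), following successors from $u$ leads to a feeder of $v$, and its box contains $S_u$. So $(X,v)$ is not unfed. Therefore, for an unfed pair, $G$ contains every edge from $X$ to $\mathbf K_v$.

*Many pairs are unfed or overfed.* Let $v$ have level $i\ge1$. Partition $S_v$ into lines by fixing every coordinate except the $i$-th. Each line is a copy of $\Omega$. A feeder of $v$ has level below $i$, so its box either misses the line or meets it in a copy of one piece.

By Lemma 5(b), at least a fraction $\delta$ of each line is not covered exactly once by these boxes. Each of the $k$ positive levels has $3^kz$ pairs, so
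$$N_0+N_2\ge\delta k\,3^kz.$$

*At least half of these pairs are unfed.* For a fixed input $X$, the cells whose boxes contain its location form a subforest. In a forest, the nodes with at least two feeders do not outnumber the nodes with none. Summing over $X$ gives $N_2\le N_0$.

Exactly $3^kz$ unfed pairs have level 0. Each of the others forces $s$ directed edges, and different pairs force different edges. Since $k\ge4/\delta$, the number of directed edges of $G$ is at least
$$s\left(\frac{\delta k}{2}-1\right)3^kz\ \ge\ \frac{\delta}{4}\,sk\,3^kz\ =\ \frac{\delta}{8}\,sk\,t.\qquad\square$$

The Exponential Time Hypothesis (ETH) (Impagliazzo and Paturi, 2001) implies that 3-SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 4.** *The following hold for Problems 1 and 2, whether or not bi-directed edges are also counted.*

*(a) There are absolute constants $c>0$ and $h_0$ such that, for all fixed $s\ge1$ and $h\ge h_0$, approximation within a factor $csh$ is NP-hard on DMAGs with districts of size at most $s$ and depth at most $h$. In particular, approximation within any constant factor is NP-hard on DMAGs without bi-directed edges.*

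*(b) For every $\varepsilon\in(0,1)$, approximation within a factor $n^{1-\varepsilon}$ is NP-hard on DMAGs with $n$ vertices.*

*(c) Assume ETH. Let $\varepsilon\in(0,1)$, and let $s(n)$ be an integer function, computable in time polynomial in $n$, with $1\le s(n)\le n^{1-\varepsilon}$. There is $c_\varepsilon>0$ such that no polynomial-time algorithm achieves the factor*
$$c_\varepsilon\,s(n)\,\frac{\log n}{\log\log n}$$
*for all large $n$ on DMAGs with $n$ vertices and districts of size at most $s(n)$.*

*Proof.* By Theorem 3, an approximation within a factor below $\delta sk/8$ on $M(\Gamma,s,k)$ distinguishes 3-colorable graphs from far graphs. This holds for each version of the problem. It remains to choose the parameters.

(a) Take $k=\lfloor(h-3)/2\rfloor$. For large $h$ this is at least $\max\{h/4,4/\delta\}$, so $c=\delta/33$ suffices. The construction has polynomial size because $s$ and $k$ are fixed.

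(b) Fix $k>8/\delta$ and take $s=(9m)^{6k\lceil1/\varepsilon\rceil}$. The construction has polynomial size, and $n\le s^{1+\varepsilon}$. Hence $n^{1-\varepsilon}\le s<\delta sk/8$.

(c) The Fact turns a 3-SAT formula on $\nu$ variables into a graph with $m\le\nu^b$ edges, for a constant $b$ and large $\nu$. Put
$$n=2^{\lceil\sqrt\nu\rceil},\qquad s=s(n),\qquad k=\left\lfloor\frac{\varepsilon\log n}{6\log(9\nu^b)}\right\rfloor.$$
Then $s(9m)^{6k}\le n$. Add isolated vertices to reach exactly $n$ vertices, which changes none of the minima.

Since $\log\nu\le2\log\log n$, we have $k=\Omega(\varepsilon\log n/\log\log n)$, and in particular $k\ge4/\delta$ for large $\nu$. For a sufficiently small $c_\varepsilon$, the stated factor is below $\delta sk/8$. An algorithm achieving it would decide the formula in time $n^{O(1)}=2^{O(\sqrt\nu)}$, contrary to ETH. □

## 7 Conclusion

The direct-causal labels can undercount the direct causal relations that a DMAG requires by a factor of order $n$. A matching computation based on the pure-causal labels reduces the error to a factor $O(s\min\{h,\log n\})$. Unless P = NP, this is optimal up to a constant for fixed $s$ and sufficiently large fixed $h$, and the trivial factor $n/2$ cannot be improved to $n^{1-\varepsilon}$ on unrestricted DMAGs. Under ETH, the factor $O(s\log n)$ is optimal up to $O(\log\log n)$ for $s\le n^{1-\varepsilon}$. We have not closed this last gap, and we leave open whether Problem 2 admits a comparable algorithm.
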